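\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Proj}{\mathcal{P}}
\newcommand{\argmin}{\mathop{\mathrm{arg\,min}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\title{A reflection proof of the convergence rate of the primal-dual projection algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Schiela, St\"ocklein, and Weiser that the primal-dual projection (PDP) algorithm contracts the energy error by the factor $(\kappa-1)/(\kappa+1)$. The optimality condition of the surrogate problem makes the surrogate norm invariant under a reflection. The rate follows by applying the assumed norm equivalence to one vector and its mirror image. The proof holds in Hilbert space and uses no spectral theory, no Kantorovich inequality, and no convergence result for gradient methods. It extends to inexact surrogate solves.
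\end{abstract}

\section{Introduction}

Many solvers in PDE constrained optimization spend most of their time on problems of the form
\begin{equation}\label{eq:problem}
 \min q(x) \quad\mbox{s.t.}\quad x\in x_0+V,
\end{equation}
with a quadratic objective $q$ and a closed subspace $V$ of a Hilbert space $X$. Since staying in $V$ is expensive, the PDP algorithm of Schiela, St\"ocklein, and Weiser~\cite{SSW} computes its steps in a cheaper subspace $\tilde V$ and projects them onto $V$. Their main result \cite[Theorem~4.3]{SSW} states that each step contracts the energy error by $(\kappa-1)/(\kappa+1)$, where $\kappa$ compares the energy with a norm inherited from $\tilde V$.

The proof in \cite{SSW} constructs a scalar product on a quotient space, identifies PDP with steepest descent in that space, and then quotes the rate of steepest descent, which goes back to Kantorovich~\cite{Kantorovich}. For this rate several proofs are known. The usual one rests on the Kantorovich inequality, cf.~\cite{Saad}. Knyazev and Lashuk~\cite{KL} write the contraction factor as the sine of an angle and bound it by the norm of an optimally damped Richardson iteration. De Klerk, Glineur, and Taylor~\cite{dKGT} treat smooth strongly convex objectives by a weighted sum of five inequalities. The passage from $\tilde V$ to $V$ can also be made by the fictitious or auxiliary space lemma \cite{Nepomnyaschikh,Xu,ParkXu}.

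In this work we obtain the theorem from a single identity, proved by expanding a square. It shows that two explicit vectors have the same surrogate norm. Their energies have the ratio $(1+\rho)/(1-\rho)$, where $\rho$ is the contraction factor of the step. This ratio is therefore at most $\kappa$, which is the assertion.

Two ideas are borrowed. We view $\rho$ as a sine, as in \cite[Lemma~4.1]{KL}. Our final estimate is an instance of Wielandt's inequality \cite{Wielandt,BH}, and the two test vectors, a sum and a difference, are those known from its case of equality, cf.\ Lin and Sinnamon \cite[Corollary~2.7]{LS}. Neither result is assumed below.

\section{The Primal-Dual Projection Algorithm}

We recall the setting of \cite{SSW}. The space $X$ is a real Hilbert space, and $q$ is a continuous quadratic function with second derivative $b$. Further, $\Proj:X\to X$ is a bounded linear projection with range $V$ and kernel $W$, and $\tilde b$ is a bounded, symmetric, elliptic bilinear form on a closed subspace $\tilde V\subset X$.

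\subsubsection*{Surrogate Norm}

We call $w\in\tilde V$ a \emph{lift} of $v\in V$ if $\Proj w=v$, that is, if $w\in(v+W)\cap\tilde V$. Lifts need not be unique. The squared surrogate norm of $v$ is
\[
 m(v):=\inf\{\tilde b(w,w): w \mbox{ is a lift of } v\}.
\]
In \cite{SSW} this is written as a minimum. We will not need that it is attained.

\begin{assumption}\label{as:main}
Every $v\in V$ has a lift, i.e., $V\subset W+\tilde V$, and for some $\Gamma\ge\gamma>0$
\begin{equation}\label{eq:equiv}
 \gamma\, m(v)\le b(v,v)\le\Gamma\, m(v)\qquad\forall v\in V.
\end{equation}
We set $\kappa:=\Gamma/\gamma$.
\end{assumption}

If $\alpha>0$ is an ellipticity constant of $\tilde b$, then $\alpha\|v\|^2\le\|\Proj\|^2m(v)$. Hence $m(v)>0$ for $v\neq0$, and $b$ is elliptic on $V$. So $\|v\|_b:=b(v,v)^{1/2}$ is a norm on $V$, and \eqref{eq:problem} has a unique solution $x_*$. It satisfies $q'(x_*)v=0$ for all $v\in V$.

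\subsubsection*{Surrogate Step and Line Search}

The iteration is given in Algorithm~\ref{alg:PDP}. It stops if $x_k=x_*$.

\begin{algorithm}[h]
\caption{PDP \cite[Algorithm~2]{SSW}.}\label{alg:PDP}
\begin{algorithmic}[1]
\For{$k=0,1,2,\dots$}
\State $\lambda_k\leftarrow\Proj^*q'(x_k)-q'(x_k)$
\State $y_k\leftarrow\argmin_{w\in\tilde V}\ \frac12\tilde b(w,w)+(q'(x_k)+\lambda_k)w$
\State $d_k\leftarrow\Proj y_k$
\State $x_{k+1}\leftarrow x_k+\omega_kd_k$, where $\omega_k=-q'(x_k)d_k/b(d_k,d_k)$
\EndFor
\end{algorithmic}
\end{algorithm}

From now on we fix one step, omit its index, and write $e:=x_*-x\in V$ for the error. Then $q'(x)v=-b(e,v)$ for $v\in V$, so the linear term in line~3 is $q'(x)\Proj w=-b(e,\Proj w)$. The optimality condition for $y$ thus reads
\begin{equation}\label{eq:opt}
 \tilde b(y,w)=b(e,\Proj w)\qquad\forall w\in\tilde V.
\end{equation}
The next error is $e-\omega d$, with $\omega=b(e,d)/\|d\|_b^2$.

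\subsubsection*{Steepest Descent in $X/W$}

The theorem in \cite{SSW} also covers steepest descent with exact line search for the function $\xi+W\mapsto q(x_0+\Proj\xi)$ on $X/W$, see \cite[Algorithm~3]{SSW}. Each class contains exactly one $v\in V$. By definition, its squared norm is $m(v)$ and its energy norm is $\|v\|_b$. Written for these representatives and the point $x=x_0+\Proj\xi$, the method chooses the direction
\begin{equation}\label{eq:sd}
 \argmin_{v\in V}\ \tfrac12m(v)+q'(x)v
\end{equation}
and then performs line~5 of Algorithm~\ref{alg:PDP}.

\section{Convergence analysis}

Everything follows from the behaviour of $m$ under translation along $d$.

\begin{lemma}\label{lem:shift}
For all $v\in V$ and $t\in\R$,
\begin{equation}\label{eq:shift}
 m(v+td)=m(v)+2t\,b(e,v)+t^2\,\tilde b(y,y).
\end{equation}
\end{lemma}
\begin{proof}
As $w$ runs through the lifts of $v$, the vector $w+ty$ runs through the lifts of $v+td$. By \eqref{eq:opt},
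\[
 \tilde b(w+ty,w+ty)=\tilde b(w,w)+2t\,b(e,v)+t^2\,\tilde b(y,y).
\]
Take the infimum over $w$.
\end{proof}

In particular, if $b(e,n)=0$, then $m$ is unchanged by the reflection $n+td\mapsto n-td$.

\begin{theorem}[{\cite[Theorem~4.3]{SSW}}]\label{thm:rate}
Let Assumption~\ref{as:main} hold. As long as $x_k\ne x_*$, the steps of PDP and of steepest descent in $X/W$ are well defined, coincide, and satisfy
\[
 \|x_{k+1}-x_*\|_b\le\frac{\kappa-1}{\kappa+1}\,\|x_k-x_*\|_b.
\]
\end{theorem}
\begin{proof}
Since $e\neq0$, identity \eqref{eq:shift} gives $m(e+d)>m(e)$, so $d\ne0$. Let $\rho$ be the sine of the $b$-angle between $e$ and $d$, and let $n$ be the part of $d$ that is $b$-orthogonal to $e$:
\[
 \rho:=\left(1-\frac{b(e,d)^2}{\|e\|_b^2\,\|d\|_b^2}\right)^{1/2},
 \qquad
 n:=d-\frac{b(e,d)}{\|e\|_b^2}\,e.
\]
Then $\|e-\omega d\|_b=\rho\|e\|_b$, so we have to bound $\rho$. Likewise $\|n\|_b^2=b(n,d)=\rho^2\|d\|_b^2$, and hence
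\begin{equation}\label{eq:diag}
 \|n\pm\rho d\|_b^2=2\rho^2\|d\|_b^2\,(1\pm\rho).
\end{equation}
Because $b(e,n)=0$, \eqref{eq:equiv} and \eqref{eq:shift} yield
\begin{equation}\label{eq:chain}
 \|n+\rho d\|_b^2\le\Gamma\,m(n+\rho d)=\Gamma\,m(n-\rho d)\le\kappa\,\|n-\rho d\|_b^2.
\end{equation}
By \eqref{eq:diag}, either $\rho=0$ or $1+\rho\le\kappa(1-\rho)$. In both cases $\rho\le(\kappa-1)/(\kappa+1)$.

Finally, by \eqref{eq:shift} with $t=-1$, the objective in \eqref{eq:sd} equals $\frac12m(v-d)-\frac12\tilde b(y,y)$. Its unique minimizer is $v=d$, so steepest descent takes the same step.
\end{proof}

The classical worst case of steepest descent (cf.\ \cite[Example~1.3]{dKGT}) shows that the rate is sharp and explains the test vectors.

\begin{example}
Let $X=V=\tilde V=\R^2$ and $\Proj=I$, let $\tilde b$ be the Euclidean scalar product, and let $b(v,v)=\gamma v_1^2+\Gamma v_2^2$. Put $\Theta:=(\kappa-1)/(\kappa+1)$. For $e=(1/\gamma,1/\Gamma)$ we obtain
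\[
 d=(1,1),\qquad e-\omega d=\Theta\,(1/\gamma,-1/\Gamma),\qquad \rho=\Theta,\qquad n=\Theta\,(-1,1).
\]
Thus $n+\rho d=(0,2\Theta)$ and $n-\rho d=(-2\Theta,0)$ lie on the two axes on which the bounds in \eqref{eq:equiv} are attained.
\end{example}

\subsubsection*{Inexact surrogate solves}

It is pointed out in \cite[Remark~4.4]{SSW} that line~3 may be solved approximately. In that case the equality in \eqref{eq:chain} survives up to a factor. The resulting rate is the one known for inexact gradient methods, see \cite{MuntheKaas}, \cite[Theorem~5.1]{dKGT}, and the discussion in \cite{UV}. We write $|w|:=\tilde b(w,w)^{1/2}$.

\begin{proposition}
Let Assumption~\ref{as:main} hold and $e\ne0$. Suppose that line~4 of Algorithm~\ref{alg:PDP} uses, in place of $y$, some $\hat y\in\tilde V$ with $|\hat y-y|\le\varepsilon|y|$, where $0\le\varepsilon<1$. Then the estimate of Theorem~\ref{thm:rate} holds with $\kappa$ replaced by $\kappa(1+\varepsilon)/(1-\varepsilon)$.
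\end{proposition}
\begin{proof}
We know that $y\neq0$. The new direction $d:=\Proj\hat y$ is nonzero, since $b(e,d)=\tilde b(y,\hat y)\ge(1-\varepsilon)|y|^2$ by \eqref{eq:opt}. Define $\rho$ and $n$ from $e$ and this $d$ as before. Then $\rho$ is again the contraction factor, and \eqref{eq:diag} holds.

The sine of the $\tilde b$-angle between $y$ and $\hat y$ is $\min_{s\in\R}|y-s\hat y|/|y|\le\varepsilon$. Every lift $w$ of $n$ is $\tilde b$-orthogonal to $y$ by \eqref{eq:opt}, and so $\pm\tilde b(w,\hat y)\le\varepsilon|w|\,|\hat y|$. Therefore
\[
 |w+\rho\hat y|^2\le(1+\varepsilon)\left(|w|^2+\rho^2|\hat y|^2\right)\le\frac{1+\varepsilon}{1-\varepsilon}\,|w-\rho\hat y|^2.
\]
The infimum over $w$ gives $m(n+\rho d)\le\frac{1+\varepsilon}{1-\varepsilon}\,m(n-\rho d)$. Use this in place of the equality in \eqref{eq:chain}.
\end{proof}

\subsubsection*{Comparison to known proofs}

The proof in \cite{SSW} consists of Lemma~4.1 and Proposition~4.2 there, followed by the quoted theorem on steepest descent. Here the equivalence of the two algorithms is the case $t=-1$ of \eqref{eq:shift}, and the rate of PDP does not depend on it. The quoted theorem, which carries the whole estimate, is replaced by \eqref{eq:diag} and \eqref{eq:chain}.

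The shortest alternative that we can assemble from the literature studies the operator $T:e\mapsto d$ on $V$ in three stages. First, $T$ is $b$-self-adjoint and invertible with $b(T^{-1}v,v)=m(v)$, so that its spectrum lies in $[\gamma,\Gamma]$. This is the auxiliary space lemma, cf.\ \cite[Lemma~3.1, Theorem~3.6]{ParkXu} for finite dimensions. Second, the spectral bound is converted into the norm bound $\|I-\frac{2}{\gamma+\Gamma}T\|_b\le(\kappa-1)/(\kappa+1)$. Third, the line search is compared with this fixed step \cite[Lemmas~2.2 and~4.1]{KL}. The last two stages can be exchanged for the Kantorovich inequality, which has a very short proof once the spectral theorem is available, cf.\ e.g.\ \cite[Lemma~3.6]{BelloCruz}. Both variants need an auxiliary theorem to pass from $m$ to $T$ and a second one to pass from $T$ to the rate. The proof of Theorem~\ref{thm:rate} needs neither. It forms no operator, and its estimate consists of the two halves of the hypothesis \eqref{eq:equiv}, each applied to one vector.

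Closest in spirit is Wielandt's inequality: vectors that are orthogonal in one scalar product have a cosine of modulus at most $(\kappa-1)/(\kappa+1)$ in another one of relative condition number $\kappa$. After verifying that $m$ comes from a scalar product in which $n$ and $d$ are orthogonal, one could quote it to bound $\rho$. In \cite{LS} it is derived, within a more general result, from a simultaneous diagonalization in a plane. Proving it from a sum and a difference is elementary and may well be folklore, so we claim no novelty for that device. Our contribution is the observation that \eqref{eq:opt} supplies the required symmetry of $m$ directly, without minimal lifts and without showing that $m$ is a quadratic form.

\section{Conclusion and Outlook}

The convergence theorem for PDP follows, with its original hypotheses and its sharp constant, from the translation identity \eqref{eq:shift} and the estimate \eqref{eq:chain}. Since the argument concerns a single step, $\tilde V$, $\tilde b$, and $\Proj$ may change during the iteration, provided that Assumption~\ref{as:main} holds with a common bound on $\kappa$. We have assumed throughout that $\Proj$ and $\Proj^*$ are applied exactly. Inexact projections, as used in the implementation of \cite{SSW}, can produce infeasible iterates and would need a separate analysis.

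\begin{thebibliography}{99}

\bibitem{BH}
F.~L. Bauer and A.~S. Householder.
Some inequalities involving the euclidean condition of a matrix.
\emph{Numer. Math.}, 2:308--311, 1960.

\bibitem{BelloCruz}
Y.~Bello-Cruz.
On the sharp linear convergence rate of the circumcentered-reflection method on subspaces.
arXiv:2606.07888, 2026.

\bibitem{dKGT}
E.~de Klerk, F.~Glineur, and A.~B. Taylor.
On the worst-case complexity of the gradient method with exact line search for smooth strongly convex functions.
\emph{Optim. Lett.}, 11(7):1185--1199, 2017.

\bibitem{Kantorovich}
L.~V. Kantorovich.
Functional analysis and applied mathematics.
\emph{Uspekhi Mat. Nauk}, 3:89--185, 1948.

\bibitem{KL}
A.~V. Knyazev and I.~Lashuk.
Steepest descent and conjugate gradient methods with variable preconditioning.
\emph{SIAM J. Matrix Anal. Appl.}, 29(4):1267--1280, 2007. arXiv:math/0605767.

\bibitem{LS}
M.~Lin and G.~Sinnamon.
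The generalized Wielandt inequality in inner product spaces.
arXiv:1201.6294, 2012.

\bibitem{MuntheKaas}
H.~Munthe-Kaas.
The convergence rate of inexact preconditioned steepest descent algorithm for solving linear systems.
Technical Report NA-87-04, Stanford University, 1987.

\bibitem{Nepomnyaschikh}
S.~V. Nepomnyaschikh.
Mesh theorems on traces, normalizations of function traces and their inversion.
\emph{Soviet J. Numer. Anal. Math. Modelling}, 6:223--242, 1991.

\bibitem{ParkXu}
J.~Park and J.~Xu.
Auxiliary space theory for the analysis of iterative methods for semidefinite linear systems.
arXiv:2509.07179, 2025.

\bibitem{Saad}
Y.~Saad.
\emph{Iterative Methods for Sparse Linear Systems}.
SIAM, second edition, 2003.

\bibitem{SSW}
A.~Schiela, M.~St\"ocklein, and M.~Weiser.
A primal dual projection algorithm for efficient constraint preconditioning.
arXiv:2012.01848, 2020.

\bibitem{UV}
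A.~Uschmajew and B.~Vandereycken.
A note on the optimal convergence rate of descent methods with fixed step sizes for smooth strongly convex functions.
arXiv:2106.08020, 2021.

\bibitem{Wielandt}
H.~Wielandt.
Inclusion theorems for eigenvalues.
\emph{National Bureau of Standards Appl. Math. Series}, 29:75--78, 1953.

\bibitem{Xu}
J.~Xu.
The auxiliary space method and optimal multigrid preconditioning techniques for unstructured grids.
\emph{Computing}, 56:215--235, 1996.

\end{thebibliography}
\end{document}
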